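\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\be}{\bm{e}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{Example}{Example}

\begin{document}

\title{\bf Nonparametric Regression with Errors of Unknown Dependence via Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random-design regression when the errors are independent of the covariates but depend on one another in an unknown way. We show that learning is then equivalent, up to logarithmic factors, to denoising the error vector in white Gaussian noise. Any denoiser can be converted into an estimator for any class of finite metric entropy. For every star-shaped set of error vectors and every class of regular entropy, the best denoiser gives the best rate among estimators that tolerate slight misspecification. We use this reduction to resolve the problem of adaptation to unknown stationary dependence. On a periodic grid, one estimator attains the minimax rate for known covariance, up to logarithmic factors, simultaneously for all stationary error fields. Nothing is assumed about the spectrum, and the rate can be polynomially faster than for independent errors. The same holds for time series under a mild spectral condition. It fails for unrestricted time series and for independent errors with unknown variances.
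\end{abstract}

\section{Introduction}

Labels collected over space or time usually have dependent errors, and the dependence is rarely known. This paper determines how well a function class can be learned from one such data set when the covariates are drawn at random.

For independent errors of unit variance, the minimax rate $\eps$ of a class with metric entropy $H$ solves $H(\eps)\asymp n\eps^2$ (Le Cam, 1973; Birg\'e, 1983; Yang and Barron, 1999). Under a fixed design, long-range dependence slows this rate (Hall and Hart, 1990). For a random design, the closest result to ours is that of Yang (2001). He considered Gaussian errors whose covariance $\Gamma$ satisfies, among other conditions, $\tr(\Gamma^{-1})\asymp n$. In that case dependence affects only the estimation of the mean of the regression function. Adaptation to unknown dependence is discussed by Opsomer et al.\ (2001), and Efromovich (1999) recovered the independent-error rate under long memory.

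The independent-error rate is not the right target in general. Dependent errors can be partly predicted and removed, which is the motivation for generalized least squares and its neural network versions (Zhan and Datta, 2025). Two questions therefore arise. What replaces $n$ in the entropy equation for a general error model? Can a learner who does not know a stationary covariance do as well as one who does? For a fixed linear model and a fixed regular spectrum, Hannan (1963) answered the second question by estimating the spectrum. That approach is unavailable for an arbitrary spectrum, which has about $n/2$ free parameters. To our knowledge, both questions have remained open for general function classes.

Several results for linear and location models are related to our answer. Denoising risk predicts phase transitions in compressed sensing (Donoho et al., 2013), and convex programs separate structured corruptions from Gaussian measurements (Foygel and Mackey, 2014). The Fisher information of a Gaussian-smoothed error law appears in Bean et al.\ (2013) and Gupta et al.\ (2022). Linear regression with oblivious outliers is treated by d'Orsi et al.\ (2021). Unknown variances cost a polynomial factor in estimating a scalar mean (Liang and Yuan, 2020), while Compton and Valiant (2024) found that they cost little in two dimensions.

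We make three contributions. First, we prove an oracle inequality that converts arbitrary denoisers into a regression estimator and holds for each individual error vector. Second, we prove a matching lower bound for every star-shaped error set, which identifies the effective sample size. Third, we answer the adaptation question. Stationarity forces the sine and cosine at each frequency to have the same variance, and we show that this alone makes adaptation free up to logarithmic factors. We also give two families for which it is not free. The main technical step is a randomization that turns the unknown, non-Gaussian residuals of a candidate function into white Gaussian noise.

Section \ref{sec:model} describes the model and the estimator, and Section \ref{sec:theory} states the results. Examples follow in Section \ref{sec:examples}, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

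\section{Model and Estimator}\label{sec:model}

\subsection{Model Setup}

We observe $(X_i,y_i)$, $i=1,\ldots,n$, where
\begin{equation}\label{eq:model}
y_i=f(X_i)+e_i .
\end{equation}
The covariates are i.i.d.\ with a known law $P$. We take $P$ atomless, which can be arranged by appending a uniform coordinate. The vector $\be\in\bbR^n$ is fixed and unknown. Random errors independent of the covariates are covered by conditioning.

The function $f$ and the members of a given class $\cF$ are measurable with values in $[-1,1]$. Some member of $\cF$ is within $\Delta\ge0$ of $f$ in the supremum norm, and $\Delta$ is unknown. Let $H(t)<\infty$ be the logarithm of the size of a smallest $t$-net of $\cF$ in that norm. Throughout, $\ell=\log n$.

A constant can be moved between $f$ and $\be$. We therefore measure the error $h=\widehat f-f$ by
\[
L_t(h)=\inf_{b\in\bbR}P\big(|h(X)-b|>t\big),\qquad t>0.
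\]
Chebyshev's inequality and comparison with an independent copy of $X$ give
\begin{equation}\label{eq:var}
t^2L_t(h)\le \Var h(X)\le 8\int_0^2 sL_s(h)\,ds .
\end{equation}
The tail loss is needed to express very fast rates. Even without errors, a class containing $0$ and the indicator of a set of probability $1/n$ cannot be learned with variance $o(1/n)$.

The oracle inequality needs no further condition on $\cF$. To state rates we use the following one, whose second part enters only the lower bounds.

\begin{assumption}\label{as:class}
There are $p>0$ and $A\ge2$ such that:
\begin{enumerate}
\item[(i)] $H(t)\le At^{-p}$ for $0<t\le1$.
\item[(ii)] For each $0<\eps\le1/A$ there are $m\ge\eps^{-p}/A$ functions $\phi_1,\ldots,\phi_m$ with disjoint supports such that $\sum_k\theta_k\phi_k\in\cF$ for all $\bm\theta\in[-\eps,\eps]^m$. They satisfy $|\phi_k|\le1$ and $\bbE\phi_k(X)=0$, and each of the sets $\{\phi_k=1\}$ and $\{\phi_k=-1\}$ has probability at least $1/(Am)$.
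\end{enumerate}
\end{assumption}

\begin{Example}
Let $P$ be uniform on $[0,1]^d$. A H\"older ball of smoothness $\beta$ satisfies Assumption \ref{as:class} with $p=d/\beta$. Part (i) is due to Kolmogorov and Tikhomirov (1959), and part (ii) follows by translating and dilating a smooth odd bump with flat extremes. Additive models $g(\sum_jh_j(x_j))$ with an unknown link satisfy it with $p=1/\beta$ when $g$ and the $h_j$ range over H\"older balls of smoothness $\beta\ge1$.
\end{Example}

A \emph{denoiser} is any Borel map $T:\bbR^n\to\bbR^n$. With $\bm Z\sim\mathcal N(0,I_n)$, define
\begin{equation}\label{eq:N}
N_T(\be,\sigma)=\frac{n\sigma^2-\bbE\|T(\be+\sigma\bm Z)-\be\|^2}{\sigma^4},
\qquad
N_{\cE}(\sigma)=\sup_T\inf_{\be\in\cE}N_T(\be,\sigma)
\end{equation}
for a nonempty set $\cE\subset\bbR^n$. The numerator is the risk that $T$ saves over the identity map when the regression error plays the role of the signal. These quantities will be the effective sample sizes. If $T(\bm y)=\bm y-\sigma^2\chi(\bm y)$ with $\chi$ Lipschitz, the formula of Stein (1981) gives
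\begin{equation}\label{eq:sure}
N_T(\be,\sigma)=\bbE\big[(2\dv\chi-\|\chi\|^2)(\be+\sigma\bm Z)\big].
\end{equation}

\subsection{Denoising-Based Estimator}

The residuals of the true function are independent of the covariates, however they are processed. This is the principle of randomization inference (Rosenbaum, 2002). The residuals of a wrong function contain a white component that depends on the covariates, and a denoiser can expose it. The following test makes this precise. It allows the candidate functions to be only approximately correct, as the pairwise method of Le Cam and Birg\'e requires.

\begin{proposition}\label{prop:test}
There are absolute constants $C_0,C_1\ge3$ such that the following holds for all sufficiently large $n$. Let $r>0$, $x\ge1$, $\sigma=C_0r\sqrt\ell$, and let $T$ be a denoiser. Let $(s_i,\xi_i)$, $i\le n$, be i.i.d.\ with $s_i\in\{-1,0,1\}$ and $\bbP(s_i=1)=\bbP(s_i=-1)=\eta>0$. There is a randomized test based on $(\bm s,\be+\bm\xi)$, depending only on $(n,r,x,T)$, with two properties.
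\begin{enumerate}
\item[(i)] If there is $b\in\bbR$ such that $s_i(\xi_i-b)\in[r/2,4r]$ whenever $s_i\ne0$, then for every $\be$ it rejects with probability at most $\exp(-x)$.
\item[(ii)] If $|\xi_i|\le r/8$ and $\eta r^2N_T(\be,\sigma)\ge C_1(x+\ell^2)$, then it accepts with probability at most $\exp(-x)$.
\end{enumerate}
\end{proposition}

For $k=0,\ldots,n$, put $r_k=2^{-k}$ and $\sigma_k=C_0r_k\sqrt\ell$. Let $\cF_k$ be a smallest $(r_k/16)$-net of $\cF$, and let $\mathcal T_k$ be a finite nonempty list of denoisers. The estimator has three steps.

\begin{enumerate}
\item Call $(u,v)\in\cF_k^2$ \emph{$\eta$-separated} if there are $b\in\bbR$ and disjoint sets $A_+,A_-$, each of probability $\eta$, with $\pm(u-v-b)\in[3r_k/4,7r_k/2]$ on $A_\pm$. Let $\eta_k(u,v)$ be the largest multiple of $1/n$ for which this holds, and fix corresponding sets.
\item For each pair with $\eta_k(u,v)>0$ and each $T\in\mathcal T_k$, apply the test to the signs $s_i=\bm 1_{A_+}(X_i)-\bm 1_{A_-}(X_i)$ and the residuals $y_i-v(X_i)$. Use $r=r_k$ and $x=H(r_k/16)+\log|\mathcal T_k|+3\ell$. Eliminate $u$ from $\cF_k$ if any of these tests rejects.
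\item Find the largest $j$ such that some member of $\cF$ is, for every $k\le j$, within $r_k/16$ of a surviving element of $\cF_k$. Let $\widehat f$ be such a member, or a fixed member if there is no such $j$.
\end{enumerate}
There are finitely many elimination patterns. We fix one choice in Step 3 for each, so $\widehat f$ is measurable.

\section{Computation and Theoretical Results}\label{sec:theory}

\subsection{Computational Aspects}

The estimator uses the denoisers only through their values, so they may be nonlinear or discontinuous. It searches over nets and evaluates $n$-dimensional Gaussian probabilities, and it is not a polynomial-time method. Our results concern statistical rates.

\subsection{Theoretical Results}

All statements are for sufficiently large $n$. The required size of $n$ and the constants $c,C>0$ are absolute in Theorem \ref{thm:oracle}. Elsewhere they may depend on $A$, $p$ and the dimension of the grid, and on nothing else. Write
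\[
H_k=H(r_k/16)+\log|\mathcal T_k|+\ell^2,\qquad
N_k(\be)=\max\Big\{0,\max_{T\in\mathcal T_k}N_T(\be,\sigma_k)\Big\},
\]
with the convention $1/0=\infty$.

\begin{theorem}\label{thm:oracle}
For every $f$ and every $\be\in\bbR^n$ in model \eqref{eq:model}, the following holds with probability at least $1-1/n$. For all $j\le n$ with $r_j\ge16\Delta$,
\[
L_{r_j}(\widehat f-f)\le C\sum_{k=0}^{j}\frac{H_k}{r_k^2N_k(\be)},
\qquad
\Var(\widehat f-f)(X)\le C\Big(r_j^2+\sum_{k=0}^j\frac{H_k}{N_k(\be)}\Big).
\]
\end{theorem}

The bound contains no measure of the complexity of a denoiser. Only its risk at the realized error vector matters. The class may, for instance, consist of the sparse networks of Schmidt-Hieber (2020), with $\Delta$ their approximation error.

We next show that denoising also limits what can be learned. Call $\cE$ \emph{star-shaped} if $a\cE\subset\cE$ for $0\le a\le1$, and define
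\[
\eps_{\cE}=\sup\{t\in(0,1]:\ t^2N_{\cE}(t)\le t^{-p}\}.
\]
This is the entropy equation with $n$ replaced by $N_{\cE}(t)$.

\begin{theorem}\label{thm:sets}
Suppose that Assumption \ref{as:class} holds and $\cE$ is star-shaped.
\begin{enumerate}
\item[(a)] There is an estimator such that, for every $\be\in\cE$ and every $f$, with probability at least $1-1/n$,
\[
L_t(\widehat f-f)\le C\ell^3(\eps_{\cE}/t)^p\qquad\text{for all }t>32\Delta .
\]
\item[(b)] Let $K\ge20$ and $\eps=c(K^2\ell)^{-1/p}\eps_{\cE}$. For every estimator there are $\be\in\cE$ and $f$ within $\Delta=\eps/K$ of $\cF$ such that $\bbE L_{\eps/20}(\widehat f-f)\ge c$.
\end{enumerate}
\end{theorem}

In part (b) the error exceeds the misspecification by the factor $K/20$, which may be any power of $\ell$. Thus $\eps_{\cE}$ is, up to logarithmic factors, the best remainder in an oracle inequality. In particular, this remainder is unchanged by rotations of $\cE$, although the regression problem has no rotational symmetry.

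We now turn to adaptation. For a covariance matrix $\Gamma$ with eigenvalues $\lambda_1,\ldots,\lambda_n$, put
\[
D_\Gamma(t)=\sum_{j=1}^n\frac{t^2}{t^2+\lambda_j},\qquad
\eps_\Gamma=\sup\{t\in(0,1]:\ D_\Gamma(t)\le t^{-p}\}.
\]
We consider two families of covariance matrices.
\begin{itemize}
\item[(G)] The sites form a periodic grid $\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_q}$, and $\Gamma$ is any covariance invariant under translations.
\item[(S)] The sites are $1,\ldots,n$, and $\Gamma_{jk}=(2\pi)^{-1}\int_{-\pi}^{\pi}S(\omega)\cos((j-k)\omega)\,d\omega$ for an even periodic spectral density $S$, with $\Gamma_{11}\le n^A$. The function $S^*(\omega)=\sup_{|\omega'-\omega|<\ell^2/n}S(\omega')$ satisfies $S^*\le AS$ outside a subset of $[-\pi,\pi]$ of measure at most $A\ell^2/n$.
\end{itemize}
Family (S) allows a bounded number of power-law poles, power-law zeros and spectral gaps. Family (G) places no restriction on the spectrum.

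\begin{theorem}\label{thm:adapt}
Suppose that Assumption \ref{as:class} holds and $f\in\cF$. Let $\be$ be random and independent of the covariates, with mean zero and covariance $\Gamma$.
\begin{enumerate}
\item[(a)] For each of the families (G) and (S) there is one estimator with the following property. For every $\Gamma$ in the family and every $\delta\in(0,1)$, with probability at least $1-\delta-1/n$,
\begin{equation}\label{eq:adapt}
L_t(\widehat f-f)\le C\delta^{-1}\ell^6(\eps_\Gamma/t)^p\qquad\text{for all }t>0 .
\end{equation}
For an arbitrary $\Gamma$, the bound is attained by an estimator that depends on $\Gamma$ and $\delta$.
\item[(b)] Let $\be$ be Gaussian with any positive definite $\Gamma$. Every estimator, even one that knows $\Gamma$, satisfies $\sup_{f\in\cF}\bbE L_{c\eps_\Gamma}(\widehat f-f)\ge c$.
\end{enumerate}
\end{theorem}

The lower bound here involves no misspecification. When $p\ge2$, inequality \eqref{eq:var} shows that the bounds also match in variance, at $\eps_\Gamma^2$ up to logarithmic factors. The last result shows that adaptation can fail outside these families.

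\begin{proposition}\label{prop:limits}
Under Assumption \ref{as:class}, the following hold for every estimator and Gaussian errors.
\begin{enumerate}
\item[(a)] There are $f\in\cF$ and a diagonal $\Gamma$ with $\eps_\Gamma\le Cn^{-1/(4+2p)}$ such that $\bbE L_t(\widehat f-f)\ge c$ at $t=cn^{-1/(6+3p)}$.
\item[(b)] There are $f\in\cF$ and a stationary time series with $\eps_\Gamma\le Cn^{-1/p}$ such that $\bbE L_c(\widehat f-f)\ge c$.
\end{enumerate}
\end{proposition}

\section{Examples}\label{sec:examples}

\emph{Smooth fields.} Let $\Gamma$ in (G) have the Mat\'ern-type spectrum $\lambda_j\asymp nj^{-1-2\nu/q}$, with $\nu>0$. Then $D_\Gamma(t)\asymp n\min(1,t^2n^{2\nu/q})$, so
\[
\eps_\Gamma\asymp\max\big\{n^{-(1+2\nu/q)/(2+p)},\ n^{-1/p}\big\}.
\]
Each error has variance of order one, yet the rate is polynomially faster than $n^{-1/(2+p)}$.

\emph{Scattered quiet frequencies.} Suppose that $\alpha n$ eigenvalues of $\Gamma$ in (G) are at most one, at unknown frequencies, and the rest are arbitrary. Then $D_\Gamma(t)\ge\alpha nt^2/2$ for $t\le1$. Up to logarithmic factors, the learner does as well as with $\alpha n$ independent errors of unit variance.

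\emph{Outliers in any basis.} Suppose that $\alpha n$ coordinates of $\be$ in a known orthonormal basis lie in $[-1,1]$, and the rest are arbitrary. Let $\chi$ clip each coordinate to $[-1-\sigma,1+\sigma]$ and multiply it by $2\alpha/\{3(1+\sigma)^2\}$. By \eqref{eq:sure}, $N_T(\be,\sigma)\ge4\alpha^2n/\{9(1+\sigma)^2\}$. If $f\in\cF$ and $\alpha^2n$ is at least a fixed positive power of $n$, Theorem \ref{thm:oracle} gives variance $O((\alpha^2n)^{-2/(2+p)})$, with no logarithmic factor. This extends the effective sample size $\alpha^2n$ of d'Orsi et al.\ (2021) to nonparametric classes.

\section{Conclusion}\label{sec:conclusion}

Under a random design, an error model affects the rate of learning through the risk that can be saved in denoising it. Stationary fields on a periodic grid can be denoised nearly optimally in this sense without knowledge of their spectrum, which yields adaptation. Our bounds leave logarithmic gaps, require a known covariate law, and do not estimate the additive constant. We have not determined the rate for every error set in the exactly specified case. Whether the rates can be attained efficiently from a regression oracle also remains open.

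\section*{References}
\begingroup\small\parindent0pt\parskip2pt
Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.}, 14.

Bean, D., Bickel, P. J., El Karoui, N., and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. \emph{Proc. Natl. Acad. Sci.}, 110.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65.

Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.}, 42.

Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. \emph{STOC}.

Donoho, D. L., Johnstone, I., and Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inform. Theory}, 59.

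d'Orsi, T., Novikov, G., and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. \emph{ICML}.

Efromovich, S. (1999). How to overcome the curse of long-memory errors. \emph{IEEE Trans. Inform. Theory}, 45.

Foygel, R. and Mackey, L. (2014). Corrupted sensing: novel guarantees for separating structured signals. \emph{IEEE Trans. Inform. Theory}, 60.

Gupta, S., Lee, J. C. H., Price, E., and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. \emph{NeurIPS}.

Hall, P. and Hart, J. D. (1990). Nonparametric regression with long-range dependence. \emph{Stochastic Process. Appl.}, 36.

Hannan, E. J. (1963). Regression for time series. In \emph{Time Series Analysis} (M. Rosenblatt, ed.). Wiley.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1.

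Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. \emph{COLT}.

Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv preprint.

Opsomer, J., Wang, Y., and Yang, Y. (2001). Nonparametric regression with correlated errors. \emph{Statist. Sci.}, 16.

Perfect, H. (1969). A generalization of Rado's theorem on independent transversals. \emph{Proc. Cambridge Philos. Soc.}, 66.

Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. \emph{Statist. Sci.}, 17.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9.

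Van Trees, H. L. (1968). \emph{Detection, Estimation, and Modulation Theory, Part I}. Wiley.

Yang, Y. (2001). Nonparametric regression with dependent errors. \emph{Bernoulli}, 7.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27.

Zhan, W. and Datta, A. (2025). Neural networks for geospatial data. \emph{J. Amer. Statist. Assoc.}, 120.
\par\endgroup

\section{Appendix}

\subsection{Notation and Standard Facts}

Let $\varphi$ be the standard normal density and let $\mathrm{He}_k(w)=\bbE(w+\mathrm iZ)^k$ be the Hermite polynomials. A compactly supported law $\mu$ has mean $\bar\mu$ and generating function $M_\mu(\zeta)=\int\exp(\zeta z)\,d\mu(z)$, $\zeta\in\mathbb C$. For a signed measure $\lambda$ with density $g\varphi$, $g\in L^2(\varphi)$, put
\[
\cB\lambda(\zeta)=\int\exp(\zeta z-\zeta^2/2)\,d\lambda(z),\qquad
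\|F\|_{\mathbb C}^2=\frac1\pi\int_{\mathbb C}|F(\zeta)|^2\exp(-|\zeta|^2)\,d^2\zeta .
\]
We use four standard facts.

\begin{enumerate}
\item[(F1)] We have $\cB(\mathrm{He}_k\varphi)=\zeta^k$, so $\|\cB(g\varphi)\|_{\mathbb C}=\|g\|_{L^2(\varphi)}$ (Bargmann, 1961). Also $\cB(\mu*\lambda)=M_\mu\cB\lambda$.
\item[(F2)] Let $\bm Z,\bm Z'$ be independent standard normal vectors and $\bm U=(\bm Z+\bm Z')/\sqrt2$. For a Borel set $\mathcal A$,
\[
\bbE\big[\bbP(\bm U\in\mathcal A\mid\bm Z)^{-1/2}\big]\le\bbP(\bm U\in\mathcal A)^{-2}.
\]
This is reverse hypercontractivity with exponents $1/4$ and $-1/2$ (Borell, 1982).
\item[(F3)] Let $J(\cdot)$ be the Fisher information matrix for location. Then $N_{\cE}(\sigma)=\inf_\pi\tr J(\pi*\mathcal N(0,\sigma^2I))$, over finitely supported laws $\pi$ on $\cE$. Indeed, the minimax denoising risk is the supremum of the Bayes risks (Le Cam, 1986, Chapter 2), and these equal $n\sigma^2-\sigma^4\tr J$ (Brown, 1971).
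\item[(F4)] Let $\bm\theta$ have density $\prod_k\eps^{-1}\cos^2(\pi\theta_k/(2\eps))$ on $[-\eps,\eps]^m$. In a regular model with constant Fisher information $\mathcal I$, every estimator satisfies $\bbE\|\widehat{\bm\theta}-\bm\theta\|^2\ge\tr[(\mathcal I+\pi^2\eps^{-2}I)^{-1}]$ (Van Trees, 1968).
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:test}}

We need two lemmas. The first approximately realizes an analytic function as the transform of a positive measure. Lou et al.\ (2024) also repair signed kernels to obtain reductions between statistical models.

\begin{lemma}\label{lem:deconv}
For every $B\ge1$ there is $C_B$ such that the following holds when $R\ge C_B\sqrt\ell$. Let $F$ be analytic on $\{|\zeta|\le R\}$, with real Taylor coefficients, $|F|\le B$ and $F(0)\ge1/2$. Put $\mathbb D=\{|\zeta|\le R/2\}$. There is a positive measure $\lambda_F$ of mass $F(0)$ such that, for every law $\mu$ on $[-1,1]$,
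\[
\|\cB(\mu*\lambda_F)-M_\mu F\bm 1_{\mathbb D}\|_{\mathbb C}\le n^{-2}.
\]
\end{lemma}

\begin{proof}
Constants here depend on $B$. Put $\tau=1/(32B)$ and $K=\lfloor\tau^2R^2\rfloor$. The Taylor coefficients satisfy $|F_k|\le BR^{-k}$. Define $F^K(\zeta)=\sum_{k\le K}F_k\zeta^k$ and $g=\sum_{k\le K}F_k\mathrm{He}_k$. By Minkowski's inequality, $|\mathrm{He}_k(w)|\le(|w|+\sqrt k)^k$. Hence, for $|w|\le\tau R$,
\[
|g(w)-F(0)|\le B\sum_{k\ge1}(2\tau)^k\le1/8,
\]
so $g$ is positive there. For $y\ge0$ we have $\sum_{k\le K}y^k\le2\max(1,2y)^K$ and $\max(1,y)\le\exp(y^2/2)$. Therefore, for all $w$ and $\zeta$,
\[
|g(w)|\le2B\max(1,4|w|/R)^K\le2B\exp(w^2/16),\qquad
|F^K(\zeta)|\le2B\exp(|\zeta|^2/16).
\]
By (F1), $\cB(\mu*(g\varphi))=M_\mu F^K$. Since $|M_\mu(\zeta)|\le\exp|\zeta|$, and $|F^K-F|\le B2^{-K}$ on $\mathbb D$,
\[
\|M_\mu F^K-M_\mu F\bm 1_{\mathbb D}\|_{\mathbb C}\le C2^{-K}+C\exp(-R^2/16).
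\]

Let $\lambda_F$ have density $\kappa g\varphi$ on $[-\tau R,\tau R]$ and zero elsewhere, with $\kappa$ chosen to give mass $F(0)$. Because $\int g\varphi=F(0)$, the bound on $g$ gives $|\kappa-1|\le C\exp(-\tau^2R^2/4)$. Put $g_1=g-\kappa g\bm 1_{[-\tau R,\tau R]}$. For $|y|\le1$ we have $\varphi(w)/\varphi(w+y)\le\exp(|w|+1/2)$. By (F1) and convexity of the norm,
\[
\|\cB(\mu*(g_1\varphi))\|_{\mathbb C}^2\le\int g_1(w)^2\exp(|w|+1/2)\varphi(w)\,dw\le C\exp(-\tau^2R^2/4).
\]
The total error is at most $n^{-2}$ when $C_B$ is large.
\end{proof}

The second lemma gives the test in an ideal Gaussian model. Let $[z]$ denote $z$ clipped to $[-8\sqrt\ell,8\sqrt\ell]$.

\begin{lemma}\label{lem:ideal}
Let $0<\rho\le1/(16\sqrt\ell)$, $x'\ge1$, and let $T$ be a denoiser. There is a test based on $\bm S\in\{-1,0,1\}^n$ and $\bm V\in\bbR^n$ with the following properties.
\begin{enumerate}
\item[(i)] Suppose that, given $\bm V$ and the support of $\bm S$, the nonzero $S_i$ are independent fair signs. Then it rejects with probability at most $\exp(-x'/2)$.
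\item[(ii)] Suppose that $\bm V=\be+\bm Z$, where the $(S_i,Z_i)$ are i.i.d., $Z_i$ is standard normal and $\bbP(S_i=\pm1\mid Z_i)=\eta(1\pm\rho[Z_i])$. If $G=2N_T(\be,\sqrt2)$ satisfies $\eta\rho^2G\ge384x'$, then it accepts with probability at most $10^3n^4\exp(-x'/4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bm Z'$ be an independent standard normal vector, and put
\[
\bm\psi^0=\{\bm V+\bm Z'-T(\bm V+\bm Z')\}/\sqrt2 .
\]
Obtain $\bm\psi$ by clipping each coordinate of $\bm\psi^0$ to $[-4\sqrt\ell,4\sqrt\ell]$. With $\kappa=\rho/24$, define
\[
\Xi=\sum_i\big(\kappa\psi_iS_i-\kappa^2\psi_i^2S_i^2/2\big).
\]
The test rejects when $\bbP(\Xi\ge x'\mid\bm S,\bm V)\ge\exp(-x'/2)$. In case (i), $\bbE\exp(\Xi)\le1$ because $\cosh y\le\exp(y^2/2)$. Two applications of Markov's inequality prove (i).

In case (ii), $\bm\psi^0$ and $\bm\psi$ are functions of $\bm U=(\bm Z+\bm Z')/\sqrt2$. By \eqref{eq:N}, the variable $2\langle\bm\psi^0,\bm U\rangle-\|\bm\psi^0\|^2$ has mean $G\ge1$. It is at most $\|\bm U\|^2$, and $\bbE\|\bm U\|^4\le3n^2$. By the Cauchy--Schwarz inequality it is at least $G/2$ with probability at least $1/(12n^2)$. Clipping does not decrease it when $\|\bm U\|_\infty\le4\sqrt\ell$, and the latter fails with probability at most $2n^{-7}$. Thus the event
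\[
\mathcal A=\big\{\|\bm U\|_\infty\le4\sqrt\ell,\ \langle\bm\psi,\bm U\rangle\ge Q\big\},\qquad Q=\|\bm\psi\|^2/2+G/4,
\]
depends only on $\bm U$ and has probability at least $1/(24n^2)$.

Given $\bm U$, the $S_i$ are independent with $\bbE(S_i^2\mid\bm U)=2\eta$ and $\bbE(S_i\mid\bm U)=2\eta\rho m_i$, where $m_i=\bbE([Z_i]\mid U_i)$. Given $U_i$, the law of $Z_i$ is $\mathcal N(U_i/\sqrt2,1/2)$. On $\mathcal A$ we therefore have $|m_i-U_i/\sqrt2|\le n^{-2}$, and
\[
\langle\bm\psi,\bm m\rangle\ge Q/\sqrt2-\sqrt{2Q}\,n^{-3/2}\ge Q/2 .
\]
For $|y|\le1$, $\exp(-y+y^2/2)\le1-y+3y^2$. Hence, on $\mathcal A$,
\[
\log\bbE(\exp(-\Xi)\mid\bm U)\le-\eta\rho\kappa Q+12\eta\kappa^2Q=-\eta\rho^2Q/48\le-2x'.
\]
It follows that $\bbP(\mathcal A,\ \Xi<x')\le\exp(-x')$.

If the test accepts, then either $\bbP(\mathcal A,\ \Xi<x'\mid\bm S,\bm Z)>\exp(-x'/2)$ or $\bbP(\mathcal A\mid\bm Z)<2\exp(-x'/2)$. The first event has probability at most $\exp(-x'/2)$. By (F2), the second has probability at most $\sqrt2(24n^2)^2\exp(-x'/4)$.
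\end{proof}

\noindent\textbf{\emph{Proof of Proposition \ref{prop:test}}}: Rescale the data and the denoiser so that $\sigma=\sqrt2$. This leaves $r^2N_T$ unchanged and gives $r=\sqrt2/(C_0\sqrt\ell)$. Put $\rho=r/8$.

A \emph{null type} is a pair of laws $(\nu_+,\nu_-)$ on $[r/2,4r]$ and $[-4r,-r/2]$. An \emph{alternative type} is a triple of laws $(\mu_+,\mu_-,\mu_0)$ on $[-r/8,r/8]$. In case (i), the laws of $\xi_i-b$ given $s_i=\pm1$ form a null type. In case (ii), the laws of $\xi_i$ given $s_i$ form an alternative type.

\emph{Step 1: a randomization for two given types.} Put
\[
b'=(\bar\nu_++\bar\nu_--\bar\mu_+-\bar\mu_-)/2,\qquad
\gamma=\bar\nu_+-\bar\nu_--\bar\mu_++\bar\mu_- .
\]
Then $|b'|\le2r$ and $3r/4\le\gamma\le9r$. Write $K_\pm(\zeta)=\exp(-b'\zeta)M_{\nu_\pm}(\zeta)$, $M_s=M_{\mu_s}$, and $Q_S(\zeta)=1+\rho S\zeta$ for $S=\pm1$. Define $F_0=1/M_0$ and
\[
F_{+,S}=\frac{2(M_--Q_SK_-)}{K_+M_--K_-M_+},\qquad
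F_{-,S}=\frac{2(Q_SK_+-M_+)}{K_+M_--K_-M_+}.
\]
These functions solve
\begin{equation}\label{eq:system}
\tfrac12\sum_{s=\pm}K_sF_{s,S}=1,\qquad \tfrac12\sum_{s=\pm}M_sF_{s,S}=Q_S,\qquad M_0F_0=1 .
\end{equation}
For $|r\zeta|\le1$, uniformly over the types, the denominator is $\gamma\zeta+O(|r\zeta|^2)$, the numerator of $F_{\pm,S}$ is $(\gamma\mp2\rho S)\zeta+O(|r\zeta|^2)$, and $M_0=1+O(|r\zeta|)$. Hence there are absolute constants $c_1\le1/6$ and $B$ such that all five functions are analytic and bounded by $B$ on $|\zeta|\le R=c_1/r$. Moreover, $F_0(0)=1$ and $F_{\pm,S}(0)=1\mp2\rho S/\gamma\ge2/3$. Choose $C_0$ so large that $R\ge\max(C_B,10)\sqrt\ell$. Then Lemmas \ref{lem:deconv} and \ref{lem:ideal} apply.

Draw $(S_i,W_i)$ independently for each $i$, as follows. If $s_i=0$, put $S_i=0$ and draw $W_i$ from $\lambda_{F_0}$. If $s_i=s\ne0$, use the law
\[
\bbP(S_i=S,\ W_i\in dw)=\tfrac12\lambda_{F_{s,S}}(dw),\qquad S=\pm1,
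\]
which has total mass one. The \emph{basic test} for the two types applies Lemma \ref{lem:ideal} to $\bm S$ and $\bm V=\be+\bm\xi+\bm W$.

\emph{Step 2: errors of the basic test.} Call two types \emph{close} if the generating functions of their corresponding components differ by at most $n^{-2}$ on $|\zeta|\le R$.

Suppose that case (ii) holds and its true type is close to the chosen alternative type. The null type may be arbitrary. Given $s_i\ne0$, the pair $(S_i,\xi_i+W_i)$ has a density $\frac12g_S(z)\varphi(z)$. Given $s_i=0$, the variable $\xi_i+W_i$ has a density $g_0\varphi$. Lemma \ref{lem:deconv} and \eqref{eq:system} show that $\cB(g_S\varphi)$ is within $O(n^{-2})$ of $(1+\rho S\zeta)\bm 1_{\mathbb D}$ for $S=0,\pm1$. Since $R\ge10\sqrt\ell$, the indicator can be dropped at a cost of $O(n^{-2})$. By (F1) and the Gaussian tail bound,
\[
\|g_S-(1+\rho S[z])\|_{L^2(\varphi)}=O(n^{-2}).
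\]
As $1+\rho S[z]\ge1/2$, the law of $(S_i,\xi_i+W_i)$ has $\chi^2$-divergence at most $1/n$ from the law in Lemma \ref{lem:ideal}(ii).

Suppose instead that case (i) holds and its true type is close to the chosen null type. The alternative type may be arbitrary. Condition on the support of $\bm s$ and on the coordinates of $\bm V$ outside it. Apply the same argument to the first equation of \eqref{eq:system}, noting that $|\xi_i-b-b'|\le6r\le1$ on the support. There the pairs $(S_i,\xi_i-b-b'+W_i)$ are independent. Each has $\chi^2$-divergence at most $1/n$ from a fair sign and an independent standard normal variable. Lemma \ref{lem:ideal}(i) applies under that reference law.

In both cases, the Cauchy--Schwarz inequality shows that an event of reference probability $a$ has true probability at most $\{(1+1/n)^na\}^{1/2}$. The basic test therefore errs with probability at most $60n^2\exp(-x'/8)$, provided in case (ii) that $\eta r^2N_T(\be,\sigma)\ge32\cdot384x'$.

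\emph{Step 3: unknown types.} Divide each component law by $4r$ and round its first $\lceil5\ell\rceil$ moments to precision $n^{-3}$. Since $4rR\le1$, Taylor expansion shows that types with the same rounded moments are close. Keep one type from each nonempty cell. This gives at most $\exp(C\ell^2)$ representatives of each kind.

The final test rejects if, for every null representative, there is an alternative representative for which the basic test rejects. In case (i), fix the representative close to the true null type and take a union bound over the alternative ones. In case (ii), fix the representative close to the true alternative type and take a union bound over the null ones. Taking $x'=8x+C'\ell^2$ with $C'$ large proves both claims. $\square$

\subsection{Proof of Theorem \ref{thm:oracle}}

Take $f_0\in\cF$ within $\Delta$ of $f$. For each $k$ with $r_k\ge16\Delta$, take $v_k\in\cF_k$ within $r_k/16$ of $f_0$. Then $\|f-v_k\|_\infty\le r_k/8$.

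The test for a pair $(u,v)$ has $\xi_i=(f-v)(X_i)$. If $u=v_k$, case (i) of Proposition \ref{prop:test} holds. If $v=v_k$, then $|\xi_i|\le r_k/8$, and case (ii) holds for the best denoiser in $\mathcal T_k$ whenever
\[
\eta_k(u,v_k)\ge\eta_k^*:=\frac{2C_1H_k}{r_k^2N_k(\be)}.
\]
By a union bound, the following holds at all these scales with probability at least $1-2(n+1)n^{-3}\ge1-1/n$: the function $v_k$ survives, and every survivor $u$ has $\eta_k(u,v_k)<\eta_k^*$. We work on this event. Then $f_0$ qualifies in Step 3, so $\widehat f$ is within $r_k/16$ of a survivor $u_k$ at each such scale.

Put $h=\widehat f-f$ and $r=r_k$. We claim that
\begin{equation}\label{eq:shell}
L_r(h)-L_{2r}(h)\le4\eta_k^* .
\end{equation}
Suppose not. Since $\sigma_k^2N_k\le n$, we have $\eta_k^*\ge1/n$, so $[\eta_k^*,2\eta_k^*]$ contains a multiple $\eta$ of $1/n$. There is $b_0$ such that $E=\{|h-b_0|\le2r\}$ has probability greater than $1-L_r(h)+2\eta$.

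Because $P$ is atomless, we can remove from $E$ a part $A_-$ of probability $\eta$ on which $h$ is lowest, and a disjoint part $A_+$ of probability $\eta$ on which it is highest. Let $q_-\le q_+$ in $[b_0-2r,b_0+2r]$ be the corresponding thresholds. On the remainder, $q_-\le h\le q_+$. The remainder has probability greater than $1-L_r(h)$, so $q_+-q_->2r$.

With $b=(q_++q_-)/2$ we obtain $\pm(h-b)\in[r,3r]$ on $A_\pm$. Since $\|u_k-v_k-h\|_\infty\le3r/16$, the pair $(u_k,v_k)$ is $\eta$-separated. This contradicts $\eta_k(u_k,v_k)<\eta_k^*$ and proves \eqref{eq:shell}.

Summing \eqref{eq:shell} over $k\le j$ and using $L_2(h)=0$ gives the first bound. By \eqref{eq:var}, $\Var h(X)\le C\{r_j^2+\sum_{k\le j}r_k^2L_{r_k}(h)\}$. Substituting the first bound and exchanging the sums gives the second. $\square$

\medskip
We record a consequence for later use. Suppose that Assumption \ref{as:class}(i) holds and there is one denoiser at each scale. Then $\sum_{k\le j}H_k\le C\ell^2r_j^{-p}$. Choosing $r_j\in(t/2,t]$ shows that, with probability at least $1-1/n$,
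\begin{equation}\label{eq:conseq}
L_t(\widehat f-f)\le\frac{C\ell^3t^{-p}}{G(\be,t)}\quad\text{for }32\Delta<t<2,
\qquad G(\be,t)=\min_{k:\,\sigma_k\ge t}\sigma_k^2N_k(\be).
\end{equation}
For $t<2^{-n}$ this is trivial, because $G\le n$. For $t\ge2$ the loss is zero.

\subsection{Proof of Theorem \ref{thm:sets}}

One lemma supplies the lower bounds of Theorems \ref{thm:sets} and \ref{thm:adapt}.

\begin{lemma}\label{lem:lower}
Take $\eps$, $m$ and $\phi_k$ as in Assumption \ref{as:class}(ii). Let $f=\sum_k\theta_k\phi_k$, with $\bm\theta$ distributed as in (F4). Let the error vector be independent of $\bm\theta$ and the covariates, with law a finite mixture of nondegenerate Gaussians. Suppose that its Fisher information is $J_0+J_1$, where $J_0,J_1\succeq0$, $\operatorname{rank}J_0\le m/2$ and $\eps^2\tr J_1\le m$. Then every estimator satisfies $\bbE L_{\eps/10}(\widehat f-f)\ge1/(700A)$.
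\end{lemma}

\begin{proof}
Put $\Phi_{ik}=\phi_k(X_i)$. Given the covariates, the information for $\bm\theta$ is $\Phi^\top(J_0+J_1)\Phi$. The matrix $\bbE\Phi\Phi^\top$ is diagonal with entries at most one, so $\bbE\tr(\Phi^\top J_1\Phi)\le m/\eps^2$.

For a positive definite $M$ and orthonormal vectors $\bm v_1,\ldots,\bm v_d$, we have $\tr M^{-1}\ge d^2/\sum_j\bm v_j^\top M\bm v_j$. Apply this to a basis of the kernel of $\Phi^\top J_0\Phi$, for which $d\ge m/2$. By (F4) and Jensen's inequality, every $\widehat{\bm\theta}$ satisfies
\[
\bbE\|\widehat{\bm\theta}-\bm\theta\|^2\ge\frac{(m/2)^2}{(1+\pi^2)m/\eps^2}\ge\frac{m\eps^2}{44}.
\]

Let $\widehat\theta_k$ be half the difference of the medians of $\widehat f$ on $\{\phi_k=1\}$ and $\{\phi_k=-1\}$, clipped to $[-\eps,\eps]$. If $|\widehat\theta_k-\theta_k|>t$, then for every $b$ the set $\{|\widehat f-f-b|>t\}$ covers at least half of one of these two sets. There are therefore at most $2AmL_t(\widehat f-f)$ such indices, and
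\[
\|\widehat{\bm\theta}-\bm\theta\|^2\le mt^2+8Am\eps^2L_t(\widehat f-f).
\]
Take $t=\eps/10$ and compare the two displays.
\end{proof}

\noindent\textbf{\emph{Proof of Theorem \ref{thm:sets}}}: The quantity $\sigma^2N_{\cE}(\sigma)$ equals $n$ minus the minimax risk of denoising $\cE/\sigma$ at unit noise level. This set shrinks as $\sigma$ grows, so the quantity is nondecreasing. It is at most $\eps_{\cE}^{-p}$ for $\sigma<\eps_{\cE}$. If $\eps_{\cE}<1$, it is at least $\eps_{\cE}^{-p}$ for $\sigma>\eps_{\cE}$.

(a) At each scale choose a denoiser with $\inf_{\be\in\cE}N_T(\be,\sigma_k)\ge N_{\cE}(\sigma_k)/2$. The claim is trivial if $\eps_{\cE}=1$ or $t\le\eps_{\cE}$. Otherwise $G(\be,t)\ge\eps_{\cE}^{-p}/2$, and \eqref{eq:conseq} applies.

(b) Put $\sigma=\eps/(3K\sqrt\ell)$. If $c$ is small, then $\eps\le1/A$ and
\[
\eps^2N_{\cE}(\sigma)\le9K^2\ell\,\eps_{\cE}^{-p}<\eps^{-p}/A\le m .
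\]
By (F3) there is a finitely supported law for $\be\in\cE$ such that the error vector $\be+\sigma\bm Z$ satisfies Lemma \ref{lem:lower} with $J_0=0$.

We generate $\sigma\bm Z$ through the misspecification. Partition the covariate space into $n^4$ cells of equal probability. Let $w$ be constant on each cell, with independent $\mathcal N(0,\sigma^2)$ values clipped to $[-\eps/K,\eps/K]$. Take $f=\sum_k\theta_k\phi_k+w$. Except with probability $3n^{-2}$, the covariates fall in distinct cells and none of their values is clipped. The joint law of $\bm\theta$ and the data is thus within $3n^{-2}$ in total variation of the law in Lemma \ref{lem:lower}. Since $\|w\|_\infty\le\eps/20$,
\[
\bbE L_{\eps/20}(\widehat f-f)\ge\bbE L_{\eps/10}\Big(\widehat f-\sum_k\theta_k\phi_k\Big)\ge\frac1{700A}-\frac3{n^2}.
\]
Some realization of $(\be,f)$ has at least this risk. $\square$

\subsection{Proof of Theorem \ref{thm:adapt}}

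The denoiser shrinks each sine and cosine pair together. Dimension two is the borderline for Stein shrinkage, and we lose only logarithmic factors there.

\begin{lemma}\label{lem:planes}
Let $B_j:\bbR^n\to\bbR^2$ be at most $n$ linear maps with $B_jB_j^\top=\beta I_2$ and $\sum_jB_j^\top B_j\preceq I_n$. Put $D_{\be}(\sigma)=\sum_j\sigma^2/(\sigma^2+\|B_j\be\|^2)$. For each $\sigma$ there is a denoiser such that, for every $\be\in\bbR^n$,
\[
\sigma^2N_T(\be,\sigma)\ge\beta^2\big\{\exp(-4)\ell^{-2}D_{\be}(\sigma)-1/n\big\}.
\]
\end{lemma}

\begin{proof}
Put $\kappa=1/\ell$ and $\theta=\kappa\exp(-4)$. For $\bm z\in\bbR^2$ let $w=1+\|\bm z\|^2/\sigma^2$ and $\chi_0(\bm z)=\theta\sigma^{-2}w^{\kappa-1}\bm z$. Then
\[
\sigma^2\dv\chi_0=2\theta w^{\kappa-1}\Big\{1-(1-\kappa)\frac{w-1}{w}\Big\}\ge2\kappa\theta w^{\kappa-1},
\qquad
\sigma^2\|\chi_0\|^2\le\theta^2w^{2\kappa-1}.
\]
If $w\le n^4$, then $\theta w^\kappa\le\kappa$. If $w>n^4$, then $w^{2\kappa-1}\le n^{-2}$. In either case,
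\[
\sigma^2(2\dv\chi_0-\|\chi_0\|^2)\ge3\kappa\theta/w-n^{-2}.
\]
Take $\chi(\bm y)=\beta\sum_jB_j^\top\chi_0(B_j\bm y)$. Its divergence is $\beta^2\sum_j(\dv\chi_0)(B_j\bm y)$, and its squared norm is at most $\beta^2\sum_j\|\chi_0(B_j\bm y)\|^2$. At $\bm z=B_j(\be+\sigma\bm Z)$ we have $\bbE w\le3+\|B_j\be\|^2/\sigma^2$. Formula \eqref{eq:sure} and Jensen's inequality finish the proof.
\end{proof}

\noindent\textbf{\emph{Proof of Theorem \ref{thm:adapt}}}: (a) Write $\eps=\eps_\Gamma\ge n^{-1/p}$ and $D=\eps^{-p}$. The claim is trivial if $\delta D\le\ell^3$ or $t\le\eps$, so assume otherwise. Then $D=D_\Gamma(\eps)$. For each family we construct maps $B_j$ that do not depend on $\Gamma$ and satisfy $\beta^2\ge c/\ell$ and
\begin{equation}\label{eq:need}
\sum_ja_j\ge cD-C\ell^2,\qquad a_j=\frac{1}{\bbE w_j},\quad w_j=1+\frac{\|B_j\be\|^2}{\eps^2}.
\end{equation}

We first show that this suffices. By the Cauchy--Schwarz inequality, $(\sum_ja_j)^2\le D_{\be}(\eps)\sum_ja_j^2w_j$, and the last sum has mean $\sum_ja_j$. By Markov's inequality, with probability at least $1-\delta$,
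\[
D_{\be}(\eps)\ge\delta\sum_ja_j\ge c\delta D/2.
\]
Since $D_{\be}$ is nondecreasing, Lemma \ref{lem:planes} then gives $G(\be,t)\ge c'\ell^{-3}\delta D$. Hence \eqref{eq:conseq} gives \eqref{eq:adapt}.

\emph{Family (G).} At most $2^q$ characters of the grid are real. The others form conjugate pairs, whose real and imaginary parts span mutually orthogonal planes. On each plane $\Gamma$ acts as a scalar $\lambda$. Let $B_j$ give orthonormal coordinates on the $j$th plane. Then $\beta=1$ and $a_j=\eps^2/(\eps^2+2\lambda)$, so $\sum_ja_j\ge(D-2^q)/4$.

\emph{Family (S).} We taper the data. Put $k=\lceil(A+1+2/p)\ell\rceil$ and $h(x)=\sin^{2k}(\pi x/n)\bm 1_{[0,n]}(x)$. For $k<j<n/2-k$ and $\omega_j=2\pi j/n$, identify $\bbR^2$ with $\mathbb C$ and let
\[
B_j\bm y=\sqrt{2/n}\sum_{u=1}^nh(u)y_u\exp(\mathrm i\omega_ju).
\]
Orthogonality of the Fourier basis and $0\le h\le1$ give $\sum_jB_j^\top B_j\preceq I$. On $[0,n]$, $h^2$ is a trigonometric polynomial of degree $2k$ and period $n$, so $\sum_uh(u)^2\exp(2\mathrm i\omega_ju)=0$. Thus $B_jB_j^\top=\beta I_2$ with $\beta=\binom{4k}{2k}2^{-4k}\ge c/\sqrt\ell$.

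Let $\widehat h(\omega)=\sum_uh(u)\exp(\mathrm i\omega u)$. The first $2k-1$ derivatives of $h$ vanish at $0$ and $n$, and $|h^{(2k)}|\le(2\pi k/n)^{2k}$. Summing by parts $2k$ times gives
\[
|\widehat h(\omega)|\le2n\Big(\frac{\pi^2k}{n|\omega|}\Big)^{2k}\le2n\,3^{-2k},\qquad 30k/n\le|\omega|\le\pi .
\]
Consequently, for every $\omega\in[\omega_j,\omega_{j+1}]$,
\[
\bbE\|B_j\be\|^2=\frac1{\pi n}\int_{-\pi}^\pi|\widehat h(\omega_j-\omega')|^2S(\omega')\,d\omega'
\le2S^*(\omega)+8n^{1+A}3^{-4k}\le2S^*(\omega)+\eps^2 .
\]
Put $\psi(\lambda)=\eps^2/(\eps^2+\lambda)$. The intervals $[\omega_j,\omega_{j+1}]$ cover all of $[0,\pi]$ except a set of measure $O(\ell/n)$. The condition on $S^*$ therefore yields
\[
\sum_ja_j\ge\frac1{4A}\cdot\frac n{2\pi}\int_{-\pi}^\pi\psi(S(\omega))\,d\omega-C\ell^2 .
\]
For an orthonormal eigenbasis $\bm v_j$ of $\Gamma$, we have $\lambda_j=(2\pi)^{-1}\int S|\widehat{\bm v}_j|^2$, $(2\pi)^{-1}\int|\widehat{\bm v}_j|^2=1$ and $\sum_j|\widehat{\bm v}_j|^2=n$. Since $\psi$ is convex, Jensen's inequality gives $D=\sum_j\psi(\lambda_j)\le\frac n{2\pi}\int\psi(S)$. This proves \eqref{eq:need}.

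\emph{Known $\Gamma$.} Let $M=\eps^2(\Gamma+\eps^2I)^{-1}$ and $\chi(\bm y)=\delta\sigma^{-2}M\bm y$. By \eqref{eq:sure}, for all $\sigma\ge\eps$,
\[
\sigma^2N_T(\be,\sigma)\ge2\delta D-\delta^2\big(\tr M^2+\|M\be\|^2/\eps^2\big).
\]
The expression in parentheses has mean $D$. Thus $G(\be,t)\ge\delta D$ with probability at least $1-\delta$, and \eqref{eq:conseq} applies.

(b) Now put $\eps=c'\eps_\Gamma$, with $c'$ so small that $\eps\le1/A$ and $m\ge4\eps_\Gamma^{-p}\ge4D_\Gamma(\eps)$. Write $\Gamma^{-1}=J_0+J_1$, where $J_0$ corresponds to the eigenvalues $\lambda_j\le\eps^2$. Both $\operatorname{rank}J_0$ and $\eps^2\tr J_1$ are at most $2D_\Gamma(\eps)\le m/2$. Lemma \ref{lem:lower} gives the result. $\square$

\subsection{Proof of Proposition \ref{prop:limits}}

(a) We use a two-variance mixture as in Liang and Yuan (2020). Put $\alpha=n^{-1/2}$ and $s=n^{1/3}$. Independently, let each variance be $1$ with probability $\alpha$ and $s^2$ otherwise. The errors are then i.i.d.\ with density $\alpha\varphi+(1-\alpha)\varphi_s$, where $\varphi_s$ is the $\mathcal N(0,s^2)$ density. Its Fisher information is at most
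\[
\frac{2\alpha^2}{1-\alpha}\int\frac{(\varphi')^2}{\varphi_s}+\frac2{s^2}\le C(\alpha^2s+s^{-2})=2Cn^{-2/3}.
\]
Lemma \ref{lem:lower} applies with $J_0=0$ and $\eps=cn^{-1/(6+3p)}$. With probability tending to one, at least $\sqrt n/2$ variances equal one, and then $\eps_\Gamma\le Cn^{-1/(4+2p)}$. Since the loss is at most one, some such $\Gamma$ retains a constant fraction of the lower bound.

(b) Put $k=\lceil n/3\rceil$ and $e_u=\Lambda\sum_{j\le k}(a_j\cos\omega_ju+b_j\sin\omega_ju)$. The $a_j,b_j$ are standard normal, the $\omega_j$ are uniform on $(0,\pi)$, and all are independent. Given the frequencies, this is a stationary Gaussian series whose covariance has rank at most $2k$. Hence $D_\Gamma\ge n-2k$ and $\eps_\Gamma\le Cn^{-1/p}$.

We show that $\be$ has a density when the frequencies are not given. Fix distinct frequencies. Let $W$ be the span of the $2k$ sinusoids, and let $W_j$ be the plane spanned by $(u\cos\omega_ju)_u$ and $(u\sin\omega_ju)_u$. For $I\subset\{1,\ldots,k\}$, the space $W+\sum_{j\in I}W_j$ consists of the solutions of a linear recurrence of order $2k+2|I|$. Its image in $\bbR^n/W$ thus has dimension $d_I=\min(2|I|,n-2k)$. By the defect form of Rado's theorem (Perfect, 1969), one can choose a vector from each $W_j$ so that their images span a space of dimension $\min_I(d_I+k-|I|)=n-2k$.

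The derivative of $\be$ in $\omega_j$ can be any vector of $W_j$, depending on $(a_j,b_j)$. The analytic map from the parameters to $\be$ therefore has a derivative of rank $n$ somewhere, and hence almost everywhere. So $\be$ has a density.

Translation is continuous in $L^1$. As $\Lambda\to\infty$, the data laws under any two members of $\cF$ thus become arbitrarily close in total variation. Take $f_\pm=\pm A^{-1}\sum_j\phi_j$ from Assumption \ref{as:class}(ii) with $\eps=1/A$. For every $\widehat f$,
\[
L_{1/(2A)}(\widehat f-f_+)+L_{1/(2A)}(\widehat f-f_-)\ge L_{1/A}(f_+-f_-)\ge1/A .
\]
Once the total variation distance is at most $1/2$, one of the two risks is at least $1/(4A)$. The same then holds for some fixed choice of the frequencies. $\square$

\end{document}
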